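\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\mathbb{E}}

\begin{document}

\title{How much correlation can an Uffink entropy infer?\\
Sharp worst-case laws on finite state spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The index $q$ of an Uffink entropy has been interpreted as a measure of the correlation that entropy maximization assigns to disjoint subsystems. We determine how far this interpretation can be made quantitative for two subsystems with $n$ and $m$ states and separate linear constraints. Let $J=\frac14|q-1|\log n\log m$. We prove that, as $n,m\to\infty$, the largest Pearson correlation that can be inferred is $\tanh J+o(1)$, uniformly in $q>0$. For bounded $J$, the largest violation of the generalized Gibbs inequality, measured in R\'enyi entropy, is $\log\cosh J+o(1)$. For all $q,n,m$ we find this violation to within two bits, and the largest inferred mutual information to within an absolute constant. For each fixed $q\ne1$ the latter is $\log\log\min(n,m)+O_q(1)$, so it has no bound in terms of $q$ alone.
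\end{abstract}

\maketitle

\section{Introduction}

Entropy can be axiomatized as a measure of information, following Shannon and Khinchin (SK)~\cite{khinchin}. It can also be axiomatized as the functional in Jaynes' \emph{maximum entropy principle} (MEP)~\cite{jaynes}, following Shore and Johnson (SJ)~\cite{sj}. Both routes originally led to Shannon's entropy $\cH$. Uffink~\cite{uffink} found that a weaker reading of the SJ axiom of system independence admits all the functionals
\begin{equation}
S_q^f(P)=f\big(e^{\cR_q(P)}\big),\qquad
\cR_q(P)=\frac{1}{1-q}\log\sum_i p_i^q ,
\end{equation}
where $q>0$, $f$ is strictly increasing, and $\cR_q$ is the R\'enyi entropy. Jizba and Korbel~\cite{jk20} related this \emph{Uffink class} to a version of the SK axioms written with the Kolmogorov--Nagumo product $x\otimes_f y=f(f^{-1}(x)f^{-1}(y))$. They concluded that $q$ quantifies the correlation between disjoint subsystems in a MEP distribution, and they raised the issue of the robustness of the parallel between the two schemes.

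Let us recall two further properties that appear in Ref.~\cite{jk20}, one on each side of this parallel.
\begin{description}
\item[SJ side] \emph{Strong system independence:} if every constraint concerns only the subsystem $A$ or only the subsystem $B$, then the MEP distribution is a product.
\item[SK side] \emph{Generalized Gibbs inequality:} $S(A|B)\le S(A)$, where $S(A,B)=S(A|B)\otimes_f S(B)$.
\end{description}
The first holds only for $q=1$. The second is stated in Ref.~\cite{jk20} for the whole class. It is, however, the subadditivity of $\cR_q$, which is known to fail for every positive $q\ne1$~\cite{lmw,leinster}. The question of this paper is by how much these properties can fail. In particular, does a small value of $|q-1|$ guarantee that they nearly hold?

Press\'e et al.~\cite{presse} objected that nonadditive entropies create correlations that the data do not warrant. Ref.~\cite{jk19} computed these correlations to first order in $q-1$ for a fixed system. Very recently, Jizba and Korbel~\cite{jk26} solved two continuous models with a constant density of states, in which the energies have correlation $(1-q)/(2q-1)$, with $q$ the index of the pair. Bertrand~\cite{bertrand} studied the structure and computation of the maximizer of R\'enyi entropy with given marginals. On the SK side, Linden, Mosonyi and Winter~\cite{lmw} used two-level distributions to make the violation of subadditivity arbitrarily large at fixed $q\neq1$. Weak subadditivity~\cite{vdh} bounds this violation by the logarithm of the number of states. To our knowledge, the worst case as a joint function of $q$ and the sizes of the subsystems has not been determined on either side.

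Let $A$ and $B$ have $n\ge2$ and $m\ge2$ states. We write $P=\{p_{ij}\}$ for a joint distribution and $u_i$, $v_j$ for its marginals. Throughout, $q>0$, $q\ne1$, logarithms are natural, and
\begin{equation}
\theta=1-q,\qquad L=\log n,\qquad M=\log m,\qquad J=\tfrac14|\theta|LM .
\end{equation}
By \emph{separate constraints} we mean finitely many prescribed mean values, each of an observable of $A$ alone or of $B$ alone. Let $\cM_q(n,m)$ be the set of distributions that maximize $S_q^f$ under some separate constraints. It does not depend on $f$. We study
\begin{align}
\rho_q(n,m)&=\sup_{P\in\cM_q(n,m)}\rho(P),\qquad
\cI_q(n,m)=\sup_{P\in\cM_q(n,m)}\cI(A;B),\\
\Gamma_q(n,m)&=\max_P\,\big[\cR_q(A,B)-\cR_q(A)-\cR_q(B)\big].\label{eq:Gamma}
\end{align}
Here $\cI$ is Shannon's mutual information. The maximal correlation $\rho(P)$ is the largest Pearson coefficient between an observable of $A$ and an observable of $B$, taken to be zero if $A$ or $B$ is deterministic. The maximum in (\ref{eq:Gamma}) runs over all joint distributions, so $\Gamma_q$ is the least $\Gamma$ for which $S(A|B)\le S(A)\otimes_f f(e^\Gamma)$ always holds.

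We will show that, for $n,m\to\infty$ with $J$ bounded,
\[
\rho_q(n,m)=\tanh J+o(1),\qquad \Gamma_q(n,m)=\log\cosh J+o(1).
\]
These are the correlation and the normalized log-partition function of two Ising spins with coupling $J$. We will also determine $\cI_q$ and $\Gamma_q$ up to absolute additive constants for all $q,n,m$.

Section~II constructs the examples behind the lower bounds on $\rho_q$ and $\cI_q$. Sections~III and~IV show that they are optimal for the correlation and, up to a constant, for the mutual information. Section~V treats the Gibbs inequality, and Section~VI discusses the consequences.

\section{MEP distributions and energy ladders}

Let us first recall the standard form of MEP distributions. Put
\[
\kappa(t)=(1+\theta t)_+^{-1/\theta},\qquad x_+=\max(x,0).
\]
For $\theta>0$ we admit only arguments with $1+\theta t>0$. Where it is positive, $\kappa$ is strictly decreasing and
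\begin{equation}\label{eq:kappa}
(\log\kappa)'=-\frac1{1+\theta t}=-\kappa^{\theta},\qquad
(\log\kappa)''=\frac{\theta}{(1+\theta t)^2}.
\end{equation}

\begin{lemma}\label{lem:form}
A distribution belongs to $\cM_q(n,m)$ if and only if, after its null rows and columns are deleted, $p_{ij}\propto\kappa(a_i+b_j)$ for some real ``energies'' $a_i,b_j$. After relabeling, one can arrange that
\begin{equation}\label{eq:form}
p_{ij}=p_{11}\,\kappa(a_i+b_j),\qquad 0=a_1\le a_2\le\cdots,\qquad 0=b_1\le b_2\le\cdots .
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:form}:}
Maximizing $S_q^f$ amounts to maximizing the strictly concave function $\sum p_{ij}^q/\theta$. A solution under separate constraints is also the maximizer among distributions with its own marginals. Delete the null rows and columns, so that $\{u_iv_j\}$ is a strictly positive competitor. For $q<1$ the infinite slope of $x^q$ at zero then forces all $p_{ij}>0$. For either sign of $\theta$, the Karush--Kuhn--Tucker conditions read $p_{ij}^{-\theta}=(\alpha_i+\beta_j)_+$. Let $p_{11}$ be a largest entry, set $a_i=(\alpha_i-\alpha_1)/[\theta(\alpha_1+\beta_1)]$, and define $b_j$ likewise. This gives (\ref{eq:form}).

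Conversely, $p_{ij}\propto\kappa(a_i+b_j)$ satisfies the optimality conditions for prescribed mean values of $a$ and $b$. These conditions are sufficient by concavity. Null rows and columns are imposed by prescribing zero means for their indicators. \qed

\medskip
We now choose energies and degeneracies so that the MEP locks the energy level of $B$ to that of $A$. One construction covers both signs of $\theta$.

\begin{lemma}[Energy ladder]\label{lem:ladder}
Let $K\ge1$ and $e^\xi,e^\eta\ge2$ be integers, and put $\lambda=|\theta|\xi\eta$. Let $A$ have $K$ levels with degeneracies $1,e^\xi,\dots,e^{(K-1)\xi}$. Let $B$ have $K$ levels with degeneracies $1,e^\eta,\dots,e^{(K-1)\eta}$, numbered in reverse order if $q>1$. There is a MEP distribution, with one mean-value constraint on each subsystem, under which the level numbers $k,l\in\{0,\dots,K-1\}$ have a joint law proportional to $w(k-l)$. Here $w(0)=1$ and
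\begin{equation}\label{eq:w}
w(d)\le\exp\Big(-\int_0^{|d|}\min\{\lambda x/4,\ \xi/2,\ \eta/2\}\,dx\Big).
\end{equation}
If $\xi,\eta\to\infty$ and $\lambda\to\lambda_*\in[0,\infty]$, then $w(\pm1)\to e^{-\lambda_*/2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:ladder}:}
Put $\zeta=\eta\operatorname{sgn}\theta$, so that the degeneracies are proportional to $e^{\xi k}$ and $e^{\zeta l}$. Let
\[
\delta=\theta(\xi+\zeta),\qquad E(x)=\int_0^xe^{\delta y}\,dy .
\]
Give level $k$ of $A$ the energy $\xi E(k)$, and level $l$ of $B$ the energy $\zeta E(l)$. Since $1+\delta E(l)=e^{\delta l}$ and $E(k)=E(l)+e^{\delta l}E(k-l)$, we have
\[
1+\theta\,[\xi E(k)+\zeta E(l)]=e^{\delta l}\,[1+\theta\xi E(k-l)] .
\]
In the distribution of Lemma~\ref{lem:form}, the pair of levels $(k,l)$ therefore has weight
\[
e^{\xi k+\zeta l}\,e^{-(\xi+\zeta)l}\,\kappa(\xi E(k-l))=w(k-l),\qquad
w(x)=e^{\xi x}\kappa(\xi E(x)).
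\]
The condition $1+\theta\xi E(x)>0$ defines an open interval containing $0$. For $\theta>0$ it is the whole line, because $E>-1/\delta$. For $\theta<0$ the function $w$ vanishes outside it. On this interval the function
\[
\varphi=-\frac{w'}{w}=\frac{\xi e^{\delta x}}{1+\theta\xi E(x)}-\xi
\]
solves the Riccati equation
\begin{equation}\label{eq:riccati}
\varphi'=\lambda\,(1+\varphi/\xi)(1-\varphi/\zeta),\qquad\varphi(0)=0,
\end{equation}
and it diverges at a finite endpoint, if there is one. A nonconstant solution of this autonomous equation is strictly monotone, so $\varphi$ increases. Moreover, $\varphi'\ge\lambda/4$ as long as $|\varphi|\le\min(\xi,\eta)/2$. Hence $\varphi(x)$ has the sign of $x$, and $|\varphi(x)|\ge\min\{\lambda|x|/4,\xi/2,\eta/2\}$. Integration gives (\ref{eq:w}), which also settles the case $\lambda_*=\infty$.

If $\lambda_*<\infty$, the right-hand side of (\ref{eq:riccati}) tends to $\lambda_*$ uniformly for bounded $\varphi$. The solution then eventually exists on $[-1,1]$ and converges there uniformly to $\lambda_*x$. Thus $w(\pm1)\to e^{-\lambda_*/2}$. \qed

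\section{Violation of strong system independence}

\begin{theorem}\label{th:rho}
As $n,m\to\infty$ at arbitrary rates,
\begin{equation}\label{eq:tanh}
\sup_{q>0,\ q\ne1}\Big|\rho_q(n,m)-\tanh\frac{|q-1|\log n\log m}{4}\Big|\longrightarrow0 .
\end{equation}
Moreover, for every $n\ge2$ and every positive $q\ne1$,
\begin{equation}\label{eq:finite}
\frac{n-1}{n-1+2^{1/|q-1|}}\le\rho_q(n,n)\le\frac{n-1}{n}.
\end{equation}
\end{theorem}

For instance, at $|q-1|=0.05$ the MEP can assign a correlation above $0.999$ to two separately constrained systems of $30$ binary spins each.

We use three standard facts. First, $\rho(P)$ is the second singular value $\sigma_2(T)$ of the matrix $T_{ij}=p_{ij}/\sqrt{u_iv_j}$~\cite{wits}. Second, let $\delta_A$ be the largest total variation distance between two conditional laws of $A$ given $B$, and define $\delta_B$ likewise. Then
\begin{equation}\label{eq:dob}
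\rho(P)^2\le\delta_A\delta_B .
\end{equation}
Indeed, $\rho^2$ is an eigenvalue of $\phi\mapsto\bE[\bE[\phi(A)|B]|A]$ with a nonconstant eigenfunction, and the two conditional expectations contract oscillations by the factors $\delta_A$ and $\delta_B$~\cite{dobrushin}. Third, we have the Birkhoff--Hopf bound~\cite{hopf} for a strictly positive $P$:
\begin{equation}\label{eq:hopf}
\frac{p_{ij}\,p_{i'j'}}{p_{ij'}\,p_{i'j}}\le e^\Delta\ \text{ for all }i,i',j,j'
\quad\Longrightarrow\quad\rho(P)\le\tanh\frac\Delta4 .
\end{equation}
To see this, note that the likelihood ratio of two conditional laws lies in an interval $[r,r']$ containing $1$, with $r'=re^\Delta$. Their total variation distance is at most $(r'-1)(1-r)/(r'-r)$. This is at most $\tanh(\Delta/4)$, because $1+rr'\ge2\sqrt{rr'}$. Now apply (\ref{eq:dob}).

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:rho}:}
By passing to subsequences, (\ref{eq:tanh}) reduces to showing that $\rho_q\to\tanh J_*$ along any sequence with $n,m\to\infty$ and $J\to J_*\in[0,\infty]$.

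For the lower bound, apply Lemma~\ref{lem:ladder} with $K=2$, $e^\xi=n-1$ and $e^\eta=m-1$. Then $\lambda\to4J_*$, and the weights of the level pairs converge to
\begin{equation}\label{eq:ising}
\begin{pmatrix}1&e^{-2J_*}\\ e^{-2J_*}&1\end{pmatrix}.
\end{equation}
The correlation of $k$ and $l$ therefore tends to $(1-e^{-2J_*})/(1+e^{-2J_*})=\tanh J_*$.

For the upper bound we may assume $J_*<\infty$. We cannot apply (\ref{eq:hopf}) directly, since the energies can be arbitrarily large and $\rho$ is sensitive to rare states. Put $D=2(L+M)$. Then $|\theta|D=8J(1/L+1/M)\to0$. By (\ref{eq:kappa}), eventually
\begin{equation}\label{eq:gamma}
-(\log\kappa)'\ge\gamma\ \text{ on }[0,D],\qquad\text{where }\ \gamma=\frac1{1+|\theta|D}\to1 .
\end{equation}
Take any $P$ of the form (\ref{eq:form}) and fix $\epsilon\in(0,1)$. We call the rectangle $a_i\le(1+\epsilon)L$, $b_j\le(1+\epsilon)M$ the \emph{core}. Let us show that the sum of $T_{ij}^2$ outside the core tends to zero, uniformly in $P$.

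First, consider the entries with $t=a_i+b_j>D$. From $u_i\ge p_{i1}>0$ and $v_j\ge p_{1j}>0$ we get
\[
T_{ij}^2\le\frac{\kappa(t)^2}{\kappa(a_i)\kappa(b_j)} .
\]
If $\theta<0$, then $\kappa(t)\le\kappa(a_i)\kappa(b_j)$, so $T_{ij}^2\le\kappa(t)\le e^{-D}$. If $\theta>0$, then $\kappa(a_i)\kappa(b_j)\ge\kappa(t/2)^2$, and $\kappa(t)/\kappa(t/2)$ decreases in $t$. Hence $T_{ij}^2\le[\kappa(D)/\kappa(D/2)]^2\le e^{-\gamma D}$. There are at most $nm=e^{D/2}$ such entries, so their total tends to zero.

Second, consider the entries with $a_i+b_j\le D$ and $a_i>(1+\epsilon)L$. By (\ref{eq:gamma}),
\[
\frac{p_{ij}}{v_j}\le\frac{\kappa(a_i+b_j)}{\kappa(b_j)}\le n^{-\gamma(1+\epsilon)} .
\]
Since $T_{ij}^2=(p_{ij}/u_i)(p_{ij}/v_j)$ and $\sum_jp_{ij}/u_i=1$, their total is at most $n^{1-\gamma(1+\epsilon)}\to0$. The remaining entries outside the core have $b_j>(1+\epsilon)M$ and are treated symmetrically.

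Thus $T$ differs by $o(1)$ in operator norm from its restriction to the core. Let $P'$ be $P$ conditioned on the core, and let $T'$ be its matrix. The restriction of $T$ equals $D_1T'D_2$ with diagonal matrices $D_1,D_2$ of norm at most one, because row and column sums of $P$ inside the core do not exceed $u_i$ and $v_j$. It follows that $\rho(P)\le\rho(P')+o(1)$.

Finally, the logarithm of a cross ratio of $P'$ is, up to sign, the integral of $(\log\kappa)''(a+b)$ over a rectangle inside $[0,(1+\epsilon)L]\times[0,(1+\epsilon)M]$. By (\ref{eq:kappa}) it is at most $\Delta=4(1+\epsilon)^2J/(1-|\theta|D)^2$. Now (\ref{eq:hopf}) gives $\limsup\rho_q\le\tanh[(1+\epsilon)^2J_*]$, and we let $\epsilon\to0$.

It remains to prove (\ref{eq:finite}). By (\ref{eq:form}), every conditional law gives state $1$ a probability of at least $1/n$. So $\delta_A,\delta_B\le1-1/n$, and (\ref{eq:dob}) gives the upper bound. For the lower bound put $N=n-1$ and $c=2^{-1/|\theta|}$. Take $a_1=b_1=0$ and $a_i=b_j=t$ for $i,j\ge2$. The indicators of the two ground states have correlation
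\[
\frac{N\,[\kappa(2t)-\kappa(t)^2]}{[1+N\kappa(t)]\,[\kappa(t)+N\kappa(2t)]}.
\]
For $\theta>0$ let $t\to\infty$. Then $\kappa(t)\to0$ and $\kappa(2t)/\kappa(t)\to c$, so the correlation tends to $Nc/(1+Nc)$. For $\theta<0$ take $t=1/(2|\theta|)$. Then $\kappa(t)=c$ and $\kappa(2t)=0$, so it equals $-Nc/(1+Nc)$. \qed

\section{Mutual information of MEP distributions}

A correlation close to one can come from a single shared bit. Longer ladders show that the MEP can infer an unbounded amount of shared information.

\begin{theorem}\label{th:mi}
Let $q>0$, $q\ne1$ and $n,m\ge2$, and put
\[
\Lambda=\min\Big\{\log n,\ \log m,\ \sqrt{|q-1|\log n\log m}\Big\}.
\]
Then
\begin{equation}
\log(1+\Lambda)-8\le\cI_q(n,m)\le\log(1+\Lambda)+\log4 .
\end{equation}
In particular, $\cI_q(n,m)=\log\log\min(n,m)+O_q(1)$ for fixed $q$.
\end{theorem}

The upper bound rests on the following inequality. It says that two states of $B$ can lead to different predictions for $A$ only if they differ both in probability and in conditional entropy.

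\begin{lemma}\label{lem:columns}
Let $P$ have the form (\ref{eq:form}). Let $g_j$ be the law of $A$ given $B=j$, and let $h_j=\cH(g_j)$. Then $v_j$ and $h_j$ are monotone in $j$, and for all $j,j'$
\begin{equation}\label{eq:columns}
\|g_j-g_{j'}\|_1^2\le|q-1|\;|h_j-h_{j'}|\;|\log v_j-\log v_{j'}| .
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:columns}:}
We interpolate between the columns. For $0\le t\le\max_jb_j$ put
\[
z=-\log\sum_i\kappa(a_i+t),\qquad g(i)=e^{z}\kappa(a_i+t),\qquad h=\cH(g).
\]
At $t=b_j$ we have $g=g_j$ and $z=\log p_{11}-\log v_j$. These functions of $t$ are continuous. They are smooth except at the finitely many points where a state leaves the support of $g$. Away from those points, let $\tilde g\propto g^{1+\theta}$ be the escort distribution on the support. Equation~(\ref{eq:kappa}) gives $\dot z>0$ and $\dot g=\dot z\,(g-\tilde g)$. Since $\log(\tilde g/g)-\theta\log g$ does not depend on $i$,
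\[
\theta\dot h=\dot z\sum_i\,[\tilde g(i)-g(i)]\log\frac{\tilde g(i)}{g(i)}\ \ge\ \dot z\,\|\tilde g-g\|_1^2 .
\]
Here we applied Pinsker's inequality to each of the two relative entropies that make up the sum. Thus $z$ and $\theta h$ are nondecreasing, and $\|\dot g\|_1\le(\theta\dot h\,\dot z)^{1/2}$. We integrate between $b_j$ and $b_{j'}$ and use the Cauchy--Schwarz inequality to obtain (\ref{eq:columns}). \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:mi}:}
We begin with Shtarkov's bound from universal coding~\cite{shtarkov},
\begin{equation}\label{eq:sht}
\cI(A;B)\le\log\sum_i\max_jg_j(i).
\end{equation}
It follows from the inequality $\cI(A;B)\le\sum p_{ij}\log[g_j(i)/r_i]$, valid for every distribution $r$, on taking $r_i\propto\max_jg_j(i)$. By (\ref{eq:form}), each $g_j(i)$ is nonincreasing in $i$, so $g_j(i)\le1/i$. Using also the symmetry between $A$ and $B$, we get
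\begin{equation}\label{eq:harm}
\cI(A;B)\le\log\big(1+\min(L,M)\big).
\end{equation}

Next, group the states of $B$ by the value of $G=\lfloor-(\log v_B)/M\rfloor$. This nonnegative integer variable has $\bE G\le\cH(B)/M\le1$. Comparison with the law $2^{-G-1}$ gives $\cH(G)\le\log4$. Each group is an interval of indices $j$, on which $\log v_j$ varies by at most $M$ and $h_j$ by at most $L$. With $j$ restricted to one group, Lemma~\ref{lem:columns} and the Cauchy--Schwarz inequality give
\[
\sum_i\max_jg_j(i)\le1+\frac12\sum_j\|g_{j+1}-g_j\|_1\le1+\frac12\sqrt{|\theta|LM}=1+\sqrt J ,
\]
where the middle sum runs over consecutive pairs in the group. We apply (\ref{eq:sht}) conditionally on $G$ and find
\begin{equation}\label{eq:groups}
\cI(A;B)\le\cH(G)+\cI(A;B|G)\le\log4+\log(1+\sqrt J).
\end{equation}
Since $\Lambda=\min\{L,M,2\sqrt J\}$, Eqs.~(\ref{eq:harm}) and (\ref{eq:groups}) prove the upper bound.

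The lower bound is trivial for $\Lambda<2$. Otherwise, apply Lemma~\ref{lem:ladder} with
\[
K=\lfloor\Lambda/2\rfloor,\qquad e^\xi=\lfloor n^{1/K}\rfloor,\qquad e^\eta=\lfloor m^{1/K}\rfloor .
\]
The ladder uses fewer than $e^{K\xi}\le n$ states of $A$ and fewer than $m$ states of $B$. The other states receive probability zero. Since $L/K\ge2$, we have $\xi\ge L/K-\log2\ge L/(2K)\ge1$, and likewise $\eta\ge M/(2K)\ge1$. Hence $\lambda\ge|\theta|LM/\Lambda^2\ge1$. Now (\ref{eq:w}) gives $w(d)\le e^{(1-|d|)/2}$, so that
\[
\sum_{d\in\mathbb Z}w(d)\le1+\frac2{1-e^{-1/2}}<7,\qquad
\sum_{d\in\mathbb Z}|d|\,w(d)\le\frac2{(1-e^{-1/2})^2}<13 .
\]
The total weight of the level pairs is at least $K$. Each value of $k$ therefore has probability at most $7/K$, and $\bE|k-l|<13$. The first fact gives $\cH(k)\ge\log(K/7)$. The second gives $\cH(k-l)\le1+\log\sum_de^{-|d|/13}\le1+\log27$. Consequently,
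\[
\cI(A;B)\ge\cI(k;l)\ge\cH(k)-\cH(k-l)\ge\log K-1-\log189 .
\]
To finish, note that $1+\Lambda\le5K$ and $1+\log945<8$. \qed

\medskip
Let us note that (\ref{eq:harm}) holds for the maximizers of \emph{every} strictly Schur-concave entropy under separate constraints. Indeed, suppose $p_{ij}>p_{i'j}$ and $p_{ij'}<p_{i'j'}$. In each of the two columns, move the same small mass from the larger entry to the smaller one. This keeps the marginals and raises the entropy. The rows of a maximizer can therefore be ordered entrywise, and so can its columns, which is all that (\ref{eq:harm}) used. Thus every fixed $q\ne1$, however close to $1$, attains up to an additive constant the largest mutual information that any such entropy can infer.

\section{Violation of the generalized Gibbs inequality}

We now turn to the SK side. For $x,y\ge0$ define
\begin{equation}\label{eq:Omega}
\Omega(x,y)=\frac2{|\theta|}\log\frac{\cosh[\theta(x+y)/4]}{\cosh[\theta(x-y)/4]}
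=\frac4{|\theta|}\operatorname{artanh}\Big(\tanh\frac{|\theta|x}4\,\tanh\frac{|\theta|y}4\Big).
\end{equation}
The second form shows that $\Omega$ is itself a Kolmogorov--Nagumo product, and that it is nondecreasing in each variable. From the first form we get
\begin{equation}\label{eq:Omega2}
(\partial_x+\partial_y)\,\Omega\le1,\qquad\Omega(x,y)\ge\min(x,y)-\frac{\log4}{|\theta|}.
\end{equation}

\begin{theorem}\label{th:gibbs}
For all $q>0$, $q\ne1$ and $n,m\ge2$,
\begin{equation}\label{eq:twobits}
\big|\Gamma_q(n,m)-\Omega(\log n,\log m)\big|\le\log4 .
\end{equation}
If $n,m\to\infty$ and $q$ varies so that $J\to J_*<\infty$, then
\begin{equation}\label{eq:logcosh}
\Gamma_q(n,m)\longrightarrow\log\cosh J_* .
\end{equation}
\end{theorem}

The lower bound in (\ref{eq:twobits}) uses distributions of the type introduced in Ref.~\cite{lmw}, with optimized weights. The main point of the upper bounds is that, for $q<2$, no distribution does better than a two-level one.

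\begin{lemma}\label{lem:twolevel}
For $q<2$, the maximum in (\ref{eq:Gamma}) is attained by a distribution that, apart from null rows and columns, is constant on each block of a partition of the rows into two sets and of the columns into two sets.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:twolevel}:}
Take a maximizer and delete its null rows and columns. It maximizes $\cR_q(A,B)$ for its own marginals, so for $q<1$ it is strictly positive by Lemma~\ref{lem:form}. Put $X_i=u_i^{q-1}/\sum u^q$ and $Y_j=v_j^{q-1}/\sum v^q$. The derivative of the functional in (\ref{eq:Gamma}) with respect to $p_{ij}$ is
\[
\frac q\theta\Big[\frac{p_{ij}^{q-1}}{\sum p^q}-X_i-Y_j\Big].
\]
It is constant on the support and no larger off the support. Averaging over $P$ shows that the bracket equals $-1$ on the support. Therefore
\begin{equation}\label{eq:EL}
\frac{p_{ij}^{q-1}}{\sum p^q}=(X_i+Y_j-1)_+ .
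\end{equation}
This has the form of the escort composition rule of Refs.~\cite{jk19,jk20}, with $u$ and $v$ now the marginals of $P$.

If $u$ or $v$ is uniform, then (\ref{eq:EL}) makes $P$ a product. The maximum is then zero and is also attained by the uniform distribution, which has the required form. Otherwise some $Y_j>1$, because $\sum v_jY_j=1$. Solving (\ref{eq:EL}) for $p_{ij}$ and using $\sum_jp_{ij}/u_i=1$, we find that
\[
\Phi(1/X_i)=\Big(\frac{\sum u^q}{\sum p^q}\Big)^{1/(q-1)}\ \text{ for all }i,\qquad
\Phi(x)=\sum_j\big[1+(Y_j-1)x\big]_+^{1/(q-1)} .
\]
Consider $\Phi$ on the interval spanned by the numbers $1/X_i$. For $q<1$ the exponent is negative, and all brackets are positive on this interval. For $1<q<2$ the exponent exceeds one. In both cases every term is convex, and a term with $Y_j>1$ is strictly convex. A strictly convex function takes each value at most twice, so $X_i$ takes at most two values. The same holds for $Y_j$, and (\ref{eq:EL}) gives the claim. \qed

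\medskip
We also need an elementary bound for a pair of bits. Put
\[
\psi(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r),\qquad0\le r\le1 .
\]

\begin{lemma}\label{lem:bits}
The mutual information of a $2\times2$ distribution $\pi$ satisfies $\cI(\pi)\ge\psi(4|\det\pi|)$, with equality if both marginals are uniform.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:bits}:}
We may assume $\det\pi>0$. Start from the product of the marginals, add $t$ to the diagonal entries and subtract $t$ from the other two. The resulting matrix $\pi(t)$ has determinant $t$, is strictly positive for $0\le t<\det\pi$, and equals $\pi$ at $t=\det\pi$. Its mutual information satisfies $\cI(0)=\cI'(0)=0$ and $\cI''=\sum1/\pi_{kl}(t)$. With $d_*=\frac12+2t$, it suffices to show that
\[
\sum_{kl}\frac1{\pi_{kl}(t)}\ge\frac4{d_*}+\frac4{1-d_*}=\frac{16}{1-16t^2}=\frac{d^2}{dt^2}\psi(4t).
\]
Let $d$ be the trace of $\pi(t)$. The sum is at least $4/d+4/(1-d)$, which is enough if $d\ge d_*$. If $d<d_*$, the diagonal terms give at least $4/d_*$. Also $\pi_{01}\pi_{10}=\pi_{00}\pi_{11}-t\le d_*^2/4-t=(1-d_*)^2/4$, so the other two terms give $(1-d)/(\pi_{01}\pi_{10})\ge4/(1-d_*)$. The case of equality follows by substitution. \qed

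\medskip
\noindent\textbf{Proof of Theorem~\ref{th:gibbs}:}
Consider a distribution as in Lemma~\ref{lem:twolevel}, for the moment with arbitrary $q$. Let the row blocks have sizes $n_0\le n_1$, the column blocks have sizes $m_0\le m_1$, and the block masses be $\pi_{kl}$. Put
\[
U_k=n_k^\theta,\qquad V_l=m_l^\theta,\qquad\xi=\log\frac{n_1}{n_0}\le L,\qquad\eta=\log\frac{m_1}{m_0}\le M .
\]
Let $\langle\cdot\rangle$ denote the mean under the escort distribution $\tilde\pi\propto\pi^q$. Since $\sum p^q=\sum\pi_{kl}^qU_kV_l$, the functional in (\ref{eq:Gamma}) equals
\begin{equation}\label{eq:F}
F=\frac1\theta\log\frac{\langle UV\rangle}{\langle U\rangle\langle V\rangle}+s+s'-\cR_q(\pi),
\end{equation}
where
\[
e^{\theta s}=\frac{\sum_{kl}\pi_{kl}^qU_k}{\sum_k(\pi_{k0}+\pi_{k1})^qU_k},\qquad
e^{\theta s'}=\frac{\sum_{kl}\pi_{kl}^qV_l}{\sum_l(\pi_{0l}+\pi_{1l})^qV_l}.
\]
The number $s$ is an exponential mean of the R\'enyi entropies of the normalized rows of $\pi$, with weights proportional to $(\pi_{k0}+\pi_{k1})^qU_k$. Hence $0\le s\le\log2$, and the same holds for $s'$.

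First, we claim that the maximum over $\pi$ of the first term of (\ref{eq:F}) is $\Omega(\xi,\eta)$, and that it is attained at a diagonal or antidiagonal $\pi$. This is a case of Karamata's inequality~\cite{karamata}, and we include the short argument. After rescaling and relabeling, $U=(1,\alpha)$ and $V=(1,\beta)$ with $\alpha=e^{|\theta|\xi}$ and $\beta=e^{|\theta|\eta}$. The covariance of $U$ and $V$ is $(\alpha-1)(\beta-1)\det\tilde\pi$, and $\det\tilde\pi\le\tilde\pi_{00}\tilde\pi_{11}$. By the Cauchy--Schwarz inequality,
\[
\langle U\rangle\langle V\rangle\ge(\tilde\pi_{00}+\alpha\tilde\pi_{11})(\beta\tilde\pi_{11}+\tilde\pi_{00})
\ge\tilde\pi_{00}\tilde\pi_{11}(\sqrt\alpha+\sqrt\beta)^2 .
\]
Therefore
\[
\frac{\langle UV\rangle}{\langle U\rangle\langle V\rangle}\le1+\frac{(\alpha-1)(\beta-1)}{(\sqrt\alpha+\sqrt\beta)^2}
=\Big(\frac{1+\sqrt{\alpha\beta}}{\sqrt\alpha+\sqrt\beta}\Big)^2=e^{|\theta|\Omega(\xi,\eta)} .
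\]
Equality holds for the diagonal $\tilde\pi$ with $\tilde\pi_{00}/\tilde\pi_{11}=\sqrt{\alpha\beta}$. This proves the claim for $\theta>0$. Reweighting $\tilde\pi$ by $V$ and replacing $V$ by $1/V$ turns the ratio into its reciprocal, which proves the claim for $\theta<0$.

Second, we prove (\ref{eq:twobits}). Take $n_0=m_0=1$, $n_1=n-1$, $m_1=m-1$ and the extremal $\pi$. Then $s=s'=0$ and $\cR_q(\pi)\le\log2$. Using (\ref{eq:Omega2}), we obtain
\[
\Gamma_q\ge\Omega(L-\log2,M-\log2)-\log2\ge\Omega(L,M)-\log4 .
\]
For $q<2$, Lemma~\ref{lem:twolevel} and (\ref{eq:F}) give $\Gamma_q\le\Omega(L,M)+\log4$. For $q\ge2$ we use $\cR_q(A,B)\le\cR_q(B)+L$, which holds because making each column uniform does not lower $\cR_q$. Together with the symmetric inequality, this gives $\Gamma_q\le\min(L,M)$. Since $|\theta|\ge1$, this is at most $\Omega(L,M)+\log4$ by (\ref{eq:Omega2}).

Third, let $n,m\to\infty$ and $J\to J_*<\infty$. Then $\theta$, $\theta L$ and $\theta M$ all tend to zero, so Lemma~\ref{lem:twolevel} eventually applies. The following limits are uniform in $\pi$ and in the block sizes. We have $U_1/U_0\to1$, $V_1/V_0\to1$ and $\tilde\pi-\pi\to0$. Also $\cR_q\to\cH$ uniformly on distributions with at most four points. Hence $s$ and $s'$ approach the two Shannon conditional entropies of $\pi$, and $s+s'-\cR_q(\pi)=-\cI(\pi)+o(1)$. Furthermore,
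\[
\frac{\langle UV\rangle}{\langle U\rangle\langle V\rangle}=1+[1+o(1)]\,\theta^2\xi\eta\det\tilde\pi .
\]
It follows that
\[
F=\theta\xi\eta\det\pi-\cI(\pi)+o(1).
\]
With $r=4|\det\pi|$, Lemma~\ref{lem:bits} gives $F\le J_*r-\psi(r)+o(1)$. Equality holds asymptotically for $\xi=\log(n-1)$, $\eta=\log(m-1)$, and $\pi$ with uniform marginals and $\theta\det\pi\ge0$. The maximum of $J_*r-\psi(r)$ is $\log\cosh J_*$, attained at $r=\tanh J_*$. This proves (\ref{eq:logcosh}). \qed

\medskip
The three theorems have a common threshold.

\begin{corollary}\label{cor}
Let $n,m\to\infty$, with $q$ allowed to vary. Each of $\rho_q(n,m)$, $\cI_q(n,m)$ and $\Gamma_q(n,m)$ tends to zero if and only if $|q-1|\log n\log m\to0$.
\end{corollary}

\noindent\textbf{Proof of Corollary~\ref{cor}:}
We may assume $J\to J_*\in[0,\infty]$. For $\rho_q$ the claim follows from Theorem~\ref{th:rho}.

If $J_*>0$, then (\ref{eq:ising}) keeps $\cI_q$ away from zero. If $J_*=0$, replace $M$ by $\tau M$ in the definition of $G$. The argument for (\ref{eq:groups}) gives $\cI(A;B)\le\cH(G)+\log(1+\sqrt{\tau J})$ with $\bE G\le1/\tau$. Both terms tend to zero for $\tau=J^{-1/2}$.

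For $\Gamma_q$, Eq.~(\ref{eq:logcosh}) covers $J_*<\infty$. For $J_*=\infty$ it suffices, by (\ref{eq:twobits}), to check that $\Omega(L,M)\ge\frac14\min(L,M,J)$. If $|\theta|\min(L,M)\ge4$, this follows from (\ref{eq:Omega2}). Otherwise it follows from (\ref{eq:Omega}), since $\operatorname{artanh}x\ge x$ and $\tanh x\ge\frac12\min(x,1)$. \qed

\section{Conclusions}

We have determined how far the Uffink entropies can depart from strong system independence and from the Gibbs inequality on finite state spaces. The statement that inferred correlations vanish only at $q=1$ cannot be improved to a nontrivial bound in terms of $q$ alone. For every fixed $q\ne1$, the worst-case correlation tends to one as the subsystems grow, and the worst-case mutual information diverges.

The parameter that does control the correlation is $J=\frac14|q-1|\log n\log m$. In terms of it, the parallel between the SK and SJ schemes takes a quantitative form: the limiting defect $\tanh J$ on the inference side is the derivative of the limiting defect $\log\cosh J$ on the information side. For two systems of $N$ binary spins each, the defects vanish in the worst case exactly when $|q-1|=o(N^{-2})$. At $|q-1|\asymp1/N$, the order associated with a finite heat bath of comparable size, we have $\rho_q\to1$, $\cI_q=\frac12\log N+O(1)$ and $\Gamma_q\asymp N$.

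These are worst-case statements, and our examples have strongly degenerate energy levels. They do not contradict the relation between $q$ and the energy correlation found in Ref.~\cite{jk26} for a constant density of states. They show that any such relation needs an assumption on the density of states. We have not found the limit of $\cI_q$ at fixed $J>0$, nor the best additive constants in Theorem~\ref{th:mi}. It would also be interesting to know whether Lemma~\ref{lem:twolevel} extends to all $q\ge2$.

\end{document}
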